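# Which Precision Constraint Costs More Labels? An Exact Comparison for Active Classifier Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user who selects a classifier under a precision constraint specifies a precision threshold, a precision slack and a reach slack. Suppose that a family of $m$ classifiers can be searched with few labels under one such requirement. Under which other requirements must the same family be cheap? We answer this question with one explicit inequality, assuming only that each classifier predicts at least order $\log m$ positives. If the inequality holds, a polynomial-time algorithm meets the new requirement within logarithmic factors of the optimal cost of the old one. If it is reversed, the cost can jump from $O(\log m)$ to $\Omega(m)$. When precision and reach have the same relative slack, raising the threshold is essentially free, while lowering it can be exponentially expensive unless the slack grows with the permitted error rate. In this regime we also determine the exact number of labeling batches that the change needs.

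**Keywords:** guaranteed precision; label complexity; model selection

## 1. INTRODUCTION

An engineer deciding which classifier should trigger an instant answer or a spam rule is usually given a precision target, and targets change. The same candidates may be screened at 80% for a pilot, at 90% for a launch and at 99% for a sensitive market. Each screening is paid for in human labels.

Bennett, Chickering, Meek and Zhu [3] formalized the task. Given a threshold $\theta$ and slacks $\gamma$ and $\epsilon$, one must return a classifier with precision at least $\theta-\gamma$. Its *reach*, or number of true positives, must be at least $1-\epsilon$ times that of every classifier with precision at least $\theta$. Their bounds grow at least linearly with the number of candidates. Overlapping candidates share labels, however, so the true cost of a family can be exponentially smaller.

In this paper, we ask how this true cost depends on the requirement. More slack obviously helps, but the effect of the threshold is unclear. A higher threshold leaves fewer classifiers to compete with, and also fewer that may be returned.

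The answer is simplest when precision and reach have the same relative slack, $\epsilon=\gamma/\theta$. Up to logarithmic factors, $(\theta',\gamma')$ is then no more expensive than $(\theta,\gamma)$ if

$$\gamma'>\gamma\qquad\text{and}\qquad\frac{\gamma'}{1-\theta'}>\frac{\gamma}{1-\theta}.$$

If either inequality is reversed, it is exponentially more expensive on some family. For example, a family that is cheap at threshold 0.9 with slack 0.1 remains cheap at threshold 0.99 with slack 0.11. It need not be cheap at threshold 0.7 with slack 0.29.

We prove the corresponding statement for all values of the six parameters. The positive direction uses a variant of the pooled sampling of [3] that pools only a prescribed fraction of each predicted positive set. The rate at which this fraction can grow also determines how many batches of labels are needed.

## 2. PROBLEM SETTING

Let $X$ be a corpus of $n$ items with unknown labels $y\in\{0,1\}^X$. For a function $f$ on $X$, write $f(S)=\sum_{x\in S}f(x)$. A *family* consists of $m\ge2$ known, nonempty predicted positive sets $P_1,\dots,P_m$, of sizes $n_1,\dots,n_m$. Classifier $i$ has reach $R_i=y(P_i)$ and precision $p_i=R_i/n_i$. The trivial classifier $\bot$ has precision 1 and reach 0.

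A *requirement* is a triple $\rho=(\theta,\gamma,\epsilon)$ with $0<\gamma<\theta<1$ and $0<\epsilon<1$. (The threshold $\theta$ is called $PT$ in [3].) Put

$$a=\theta-\gamma,\qquad\alpha=1-\theta.$$

A classifier is *good* if its precision is at least $\theta$, and $R^*$ is the largest reach of a good classifier. A classifier, possibly $\bot$, is *valid* if its precision is at least $a$ and its reach is at least $(1-\epsilon)R^*$.

For a given family, $Q(\rho)$ is the smallest label budget with which a randomized adaptive algorithm returns a valid classifier with probability at least $2/3$ for every $y$. The algorithm may be tailored to the family. The all-positive and all-negative labelings have no common valid answer, so $Q(\rho)\ge1$. We define $Q_r(\rho)$ in the same way for algorithms that request their labels in $r$ batches.

For $s$ a power of two, *class* $s$ is $\{i:s\le n_i<2s\}$. The number of nonempty classes is $\Lambda\le1+\log_2n$.

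We compare an old requirement $\rho$ with a new requirement $\rho'$, whose quantities carry primes. Constants, including those in asymptotic notation, may depend on $\rho$, $\rho'$ and $r$, but never on the family. A family is *regular* if every $n_i\ge C\log m$ for a sufficiently large constant $C$. Section 5.4 shows that some assumption of this kind is necessary.

## 3. PROBLEM APPROACH

Our approach tracks how much of each predicted positive set we can afford to observe. Define

$$q=\frac{\alpha}{1-a},\qquad g=\frac{(1-\epsilon)\theta}{a},\qquad h=(1-\epsilon')\theta',$$

$$v^*=\max(a',h),\qquad b=\max(a',h/g),\qquad\tau=\min(1,a/b),$$

and, for real $v$,

$$F(v)=q-\alpha'+\tau\max(0,\,v-qb).\tag{1}$$

Suppose we observe a fraction $\alpha'+v$ of a classifier's set and the classifier may still be good for $\rho'$. Then the observed positives make up at least a fraction $v$ of the set. Once $v>v^*$, nothing more about this classifier is needed. We will show that, at a price governed by $Q(\rho)$, one batch advances $v$ to $F(v)$. The question is whether the iteration passes $v^*$ or stalls first.

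**THEOREM 1 (COMPARISON OF REQUIREMENTS).**

*(i) If $F(v^*)>v^*$, then every regular family satisfies $Q(\rho')=O(\Lambda\log m)\cdot Q(\rho)$. A polynomial-time algorithm attains this bound.*

*(ii) If $F(v^*)<v^*$, then there are arbitrarily large regular families with $\Lambda=O(1)$, $n=O(m^5)$, $Q(\rho)=O(\log m)$ and $Q(\rho')=\Omega(m)$.*

Round-robin sampling always gives $Q(\rho')=O(m\log m)$, so the ratio in (ii) is the largest possible up to logarithms. Let $F^r$ denote the $r$-th iterate of $F$.

**THEOREM 2 (NUMBER OF BATCHES).** *Suppose $F(v^*)>v^*$, and fix $r\ge1$.*

*(i) If $F^r(0)>v^*$, every regular family satisfies $Q_r(\rho')=O(\Lambda\log m)\cdot Q(\rho)$.*

*(ii) In any case, every regular family satisfies $Q_r(\rho')=O(m^{1/r}\Lambda\log m)\cdot Q(\rho)$.*

*(iii) If $F^r(0)<v^*$ and $\epsilon'\ge\gamma'/\theta'$, there are arbitrarily large regular families with $\Lambda=O(1)$, $Q_{r+1}(\rho)=O(\log m)$ and $Q_r(\rho')=\Omega(m^{1/r})$.*

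The function $F$ is nondecreasing and 1-Lipschitz, so $F(v)-v$ is nonincreasing. If $F(v^*)>v^*$, each iteration from a point $v\le v^*$ therefore gains at least $F(v^*)-v^*$, and $F^r(0)>v^*$ for some constant $r$. Thus a polynomial-time algorithm for Theorem 2(i) also proves Theorem 1(i).

## 4. ALGORITHMS

Algorithm 1 samples from a weighted pool $w\in[0,1]^X$ and shares each label among all classifiers. It estimates the *exposed reach* $E_j=(wy)(P_j)$, which satisfies

$$E_j\le R_j\le E_j+n_j-w(P_j).$$

We consider two implementations of the routine `ChoosePool`.

> **Data:** The sets $P_i$, requirement $\rho'$, number of batches $r$, accuracy $\eta\in(0,1)$, confidence parameter $\delta$.
> **Result:** A classifier or $\bot$.
>
> Set the incumbent to $\bot$ and $B=0$. Let the active set $A_s$ be all of class $s$.
> For $t=1,\dots,r$, and for each $s$ with $A_s\neq\emptyset$:
>
> 1. Let $w=$ `ChoosePool`$(A_s,t)$.
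> 2. Draw $N=\lceil3w(X)\log(2rm^2/\delta)/(\eta^2s)\rceil$ items independently with probabilities proportional to $w$. The draws of all classes for this $t$ are labeled in one batch.
> 3. For every $j\le m$, let $\hat E_j$ be $w(X)/N$ times the number of positive draws in $P_j$ (zero if $w=0$). Let $L_j=\hat E_j-\eta\max(s,n_j)$. If $L_j\ge a'n_j$ and $L_j>B$, make $j$ the incumbent and set $B=L_j$.
> 4. For $i\in A_s$, let $U_i=\hat E_i+\eta n_i+n_i-w(P_i)$. Remove $i$ from $A_s$ if $U_i<\theta'n_i$ or $(1-\epsilon')U_i\le B$.
>
> Return the incumbent.
>
> **Algorithm 1:** Partial-pool sampling.

Each $\hat E_j$ is an average of $N$ variables in $[0,w(X)]$ with mean $E_j$ and variance at most $w(X)n_j$. By Bernstein's inequality,

$$|\hat E_j-E_j|\le\eta\max(s,n_j)\tag{2}$$

fails with probability at most $2\exp(-N\eta^2s/(3w(X)))\le\delta/(rm^2)$. So (2) holds throughout the run with probability at least $1-\delta$, and we assume this from now on.

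In a given execution of steps 1–4, the *level* of $i\in A_s$ under $w$ is $w(P_i)/n_i-\alpha'$. We call $i$ a *survivor* if step 4 does not remove it.

**LEMMA 1 (CORRECTNESS).** *If all active sets are empty at the end, the output is valid for $\rho'$. Every survivor has level less than $v^*+2\eta$.*

*Proof.* By (2), $L_j\le E_j\le R_j$ and $U_i\ge R_i$. The incumbent therefore has precision at least $a'$ and reach at least $B$. A good classifier $i$ can be removed only when $(1-\epsilon')R_i\le B$. This proves the first claim.

Let $i$ be a survivor of level $v$. Then $U_i-L_i=(\theta'-v+2\eta)n_i\ge0$ and $U_i\ge\theta'n_i$, so

$$\theta'L_i/U_i\ge v-2\eta.\tag{3}$$

If $v-2\eta\ge v^*$, then (3) gives $L_i\ge a'n_i$ and $L_i\ge(1-\epsilon')U_i$. Step 3 ensures $B\ge L_i$, and step 4 removes $i$, a contradiction. □

The next lemma is our only use of the old requirement. It extracts a small pool from the behavior of an optimal algorithm for $\rho$ on synthetic labels.

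**LEMMA 2 (EXPOSURE).** *For each $\xi\in(0,a/2)$ there is a constant $C$ with the following property. For all $s\ge C\log m$ and $\nu\in[0,1]^X$, there is a set $H$ with $|H|\le CQ(\rho)s$ such that*

$$(1-\nu)(P_i\cap H)\ge(\alpha-\xi)n_i$$

*for every $i$ in class $s$ that satisfies*

$$\nu(P_j)\ge(a-\xi)n_j\ \Longrightarrow\ \nu(P_j)\le(ga-\xi)n_i\qquad\text{for all }j.\tag{4}$$

*Proof.* Draw independent labels $Y(x)$ with means $\nu(x)$, and run an optimal algorithm for $\rho$ on $Y$. Let $S$ be the set of queried items and $J$ the output. Let $V=P_J$ if $J\ne\bot$ and $n_J\le4s/a$, and let $V=\emptyset$ otherwise.

Choose $c>0$ with $2c+6c/\xi<1/6$, $c\le\xi ga$ and $4c/a\le\xi/3$. Set

$$H=\{x:\Pr(x\in S)>c/s\ \text{ or }\ \Pr(x\in V)>c\}.$$

Then $|H|\le(Q(\rho)+4/a)s/c$.

Suppose that $i$ satisfies (4) but not the conclusion. Let $G=P_i\setminus H$, and obtain $Y'$ from $Y$ by making every item of $G$ positive. Run the algorithm on $Y'$ with the same coins. Consider four events.

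- Both runs return valid answers. This fails with probability at most $2/3$.
- $S\cap G=\emptyset$. This fails with probability at most $2c$.
- $|V\cap G|\le\xi s/3$. By Markov's inequality, this fails with probability at most $6c/\xi$.
- $|(Y-\nu)(P_j)|\le c\max(s,n_j)$ for all $j$, and $|(Y-\nu)(P_i\cap H)|\le cn_i$. By Hoeffding's inequality, this fails with probability at most $2(m+1)\exp(-2c^2s)$, which is below $1/6$ for large $C$.

Fix an outcome in which all four hold. The two runs coincide, so $J$ is valid for both labelings. Under $Y'$, the set $P_i$ contains $(1-Y)(P_i\cap H)\le\alpha n_i$ negatives, so $i$ is good. Hence

$$Y'(P_J)\ge(1-\epsilon)\theta n_i=ga\,n_i.\tag{5}$$

In particular $J\ne\bot$ and $n_J\ge ga\,s$. Since $ga<1$, this gives $c\max(s,n_J)\le\xi n_J$.

Validity for $Y$ gives $Y(P_J)\ge an_J$, and so $\nu(P_J)\ge(a-\xi)n_J$. By (4), $\nu(P_J)\le(ga-\xi)n_i<2s$. Thus $n_J\le4s/a$ and $V=P_J$. It follows that

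$$Y'(P_J)\le\nu(P_J)+4cs/a+\xi s/3<ga\,n_i,$$

contradicting (5). □

We apply this lemma to synthetic labels built from the positives already exposed. These labels occur only in the analysis.

**LEMMA 3 (PROGRESS).** *Fix $\zeta>0$, and let $\eta$ be a sufficiently small constant. For a regular family and each class $s$:*

*(i) There is a set $H_0$ of size $O(Q(\rho)s)$ with $|P_i\cap H_0|\ge(q-\zeta)n_i$ for all $i$ in the class.*

*(ii) After an execution of steps 1–4 with pool $w$, there is a set $H$ of size $O(Q(\rho)s)$ such that every survivor of level $v$ has level at least $F(v)-\zeta$ under $w^+=\max(w,\mathbf 1_H)$.*

*Proof.* Let $\beta>0$ be small. Put $\xi=\beta\min(a,ga)/2$, and require $4\eta\le\beta\min(a',h)$.

For the constant function $\nu=a-2\xi$, condition (4) is vacuous. Lemma 2 gives a set $H_0$ with

$$|P_i\cap H_0|\ge\frac{\alpha-\xi}{1-a+2\xi}\,n_i=(q-O(\beta))n_i.$$

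This proves (i).

For (ii), let $\lambda=(a-b)/(1-b)$ if $b<a$, and let $\lambda=0$ otherwise. The function $\phi(z)=\lambda+(\tau-\lambda)z$ is increasing and maps $[0,1]$ into itself. It satisfies $\phi(b)=a$, and $\phi(z)\le(a/b)z$ for $z\ge b$.

For each multiple $\kappa$ of $\eta$ in $[0,1]$, define $\nu_\kappa(x)=\phi(\kappa w(x)y(x))$ and apply Lemma 2 to $(1-\beta)\nu_\kappa$. Let $H$ be the union of $H_0$ and these $O(1)$ sets.

Fix a survivor $i$ of level $v$. Let $\kappa$ be $\theta'n_i/U_i\le1$ rounded down to a multiple of $\eta$. We claim that $i$ satisfies (4) for $(1-\beta)\nu_\kappa$. Otherwise, by the choice of $\xi$, some $j$ has

$$\nu_\kappa(P_j)\ge(1+\beta/2)\max(an_j,\ ga\,n_i).$$

Since $\nu_\kappa(P_j)=n_j\phi(\kappa E_j/n_j)$, we have $\kappa E_j/n_j\ge b$. Therefore

$$\kappa E_j\ge(b/a)\,\nu_\kappa(P_j)\ge(1+\beta/2)\max(a'n_j,\ hn_i).$$

Using $\kappa\le\theta'n_i/U_i\le1$, we get

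$$E_j\ge(1+\beta/2)\max(a'n_j,\ (1-\epsilon')U_i).$$

This last maximum is at least $\min(a',h)\max(s,n_j)$. By (2) and the choice of $\eta$, it follows that $L_j\ge\max(a'n_j,(1-\epsilon')U_i)$. Then $B\ge L_j$ and $i$ is removed. This contradiction proves the claim.

Lemma 2 now gives $(1-\nu_\kappa)(P_i\cap H)\ge(\alpha-2\beta)n_i$. At every item,

$$\mathbf 1_H\,(1-\nu_\kappa)\le(1-\lambda)w^+-(\tau-\lambda)\kappa wy,$$

because equality holds on $H$ and the right side is nonnegative elsewhere. Also $\kappa E_i/n_i\ge\theta'L_i/U_i-\eta\ge v-3\eta$ by (3). Summing over $P_i$ yields

$$\frac{w^+(P_i)}{n_i}\ge\frac{\alpha+(\tau-\lambda)v}{1-\lambda}-O(\beta)=q+\tau(v-qb)-O(\beta).$$

The identity uses $\alpha=q(1-a)$: both main terms equal $\alpha+\tau v$ if $b\ge a$, and $q(1-b)+v$ if $b<a$.

Because $H\supseteq H_0$, the same ratio is at least $q-O(\beta)$. Taking the larger bound and $\beta$ small proves (ii). □

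*Proof of Theorems 2(i) and 1(i).* Set $\tilde v_0=0$ and $\tilde v_t=F(\tilde v_{t-1})-\zeta$. Then $\tilde v_r\ge F^r(0)-r\zeta$. Choose $\zeta$ and $\eta$ so small that both $\tilde v_r$ and $\theta'$ exceed $v^*+2\eta$. Let `ChoosePool` solve the linear program

$$\min_{w\in[0,1]^X}w(X)\quad\text{subject to}\quad w(P_i)\ge\min(1,\alpha'+\tilde v_t)\,n_i\quad\text{for all }i\in A_s.$$

By Lemma 1, there are no survivors when the required fraction is 1 or when $t=r$. So the output is valid.

For $t=1$, the pool $\mathbf 1_{H_0}$ is feasible. For later $t$, the pool $w^+$ from the preceding batch is feasible. Hence every chosen pool has $w(X)=O(Q(\rho)s)$, and the algorithm uses $O(\Lambda Q(\rho)\log(m/\delta))$ labels. Taking $\delta=1/3$ and stopping at this budget gives the stated bound. □

This implementation runs in polynomial time, and it needs no access to an algorithm for $\rho$.

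*Proof of Theorem 2(ii).* Let `ChoosePool` return the indicator of the items that lie in at least $|A_s|/K$ of the sets $P_i$ with $i\in A_s$. Then $w(X)\le2sK$.

Put $\Delta=F(v^*)-v^*$ and take $\zeta+2\eta\le\Delta/2$. A survivor has level $v<v^*+2\eta$, so $F(v)-\zeta\ge v+\Delta/2$. By Lemma 3, its set contains at least $\Delta s/2$ items of $H$ outside the pool. Each such item lies in fewer than $|A_s|/K$ active sets. So there are at most $C'Q(\rho)|A_s|/K$ survivors, for a constant $C'$.

With $K=2C'Q(\rho)m^{1/r}$, no classifier remains after $r$ batches. The cost is $O(\Lambda K\log m)$. □

## 5. LOWER BOUNDS

To show that $F$ cannot be improved, we build families with two kinds of classifiers. *Leaf classifiers* have private items that are expensive to search. *Guards* make that search unnecessary under $\rho$, but are of no use under $\rho'$.

The hypotheses of Theorems 1(ii) and 2(iii) remain true if $\gamma$ and $\epsilon$ are decreased slightly, by continuity. We make such a decrease, write $\rho$ for the result, and write $\bar\rho=(\theta,\bar\gamma,\bar\epsilon)$ for the original requirement. It suffices to make the families cheap for $\bar\rho$.

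### 5.1 Families

Take a complete $K$-ary tree of depth $r$. Attach one classifier to each leaf and $M$ guards to each internal node, where $M$ is a large constant. Thus $m=\Theta(K^r)$.

Classifiers at depth $t$ have a constant size factor $\sigma_t>0$, with $\sigma_r=1$. They also have constant weights $W^t_l\ge0$, for $0\le l\le\min(t+1,r)$, with sum at most 1. We require that for each $j<r$ there is a $\mu_j>0$ such that, for all $t>j$,

$$\sum_l\mu_jW^j_l=\alpha+a\mu_j,\qquad\mu_jW^j_l\le W^t_l\quad(l\le j+1),\qquad\sigma_j\ge g\sigma_t.\tag{6}$$

Given the first equation, the weights $W^j$ sum to at most 1 exactly when $\mu_j\ge q$.

Let $p$ be a prime with $m<p\le2m$. For $k\in\mathbb F_p$ and $x\in\mathbb F_p^2$, put $f_k(x)=x_1+kx_2$. Any two of these forms are independent when $x$ is uniform. Index the classifiers, and the children of each node, by distinct elements of $\mathbb F_p$.

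Take disjoint copies of $\mathbb F_p^2\times\mathbb F_p^2$, called *blocks*: one block $Z$, and one block $C_u$ for each internal node $u$. Fix a constant $D\ge2$ and a set $I\subseteq\mathbb F_p$ of size $\lfloor p/D\rfloor$. If $u'$ is the child of $u$ with index $k$, put

$$X_{u'}=\{(x,x')\in C_u:f_k(x)\in I\}.$$

Let $s=\lfloor p^4/(2D\max_t\sigma_t)\rfloor$. Consider a classifier $i$ attached to the end of the path $u_0,\dots,u_t$ from the root. Its *cells*, numbered from 0, are $Z,X_{u_1},\dots,X_{u_t}$ and, if $t<r$, $C_{u_t}$.

Its *piece* in cell $l$ is $\{(x,x')\in\text{cell}:f_i(x')\in I_{i,l}\}$. Here $I_{i,l}\subseteq\mathbb F_p$ is as large as possible subject to the piece having at most $W^t_l\sigma_ts$ items. The rounding error is at most $p^3=o(s)$. The set $P_i$ is the union of these pieces, padded to size $\lfloor\sigma_ts\rfloor$ with new *private* items.

The family is regular, with $\Lambda=O(1)$ and $n=O(m^5)$. For large $K$, each nonempty piece has density at least $c_0$ in its block, for a constant $c_0>0$ that does not depend on $M$. The construction has two independence properties.

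- Pieces in the same cell are pairwise independent events in that cell.
- Pieces in $X_{u'}$ and $X_{u''}$, for distinct children $u',u''$ of $u$, are independent events in $C_u$.

We use these through the following standard fact. Among pairwise independent subsets of density at least $c_0$, at most $N_0=1/(c_0\eta^2)$ have a mean label that differs from the overall mean by more than $\eta$. Indeed, the centered indicators are orthogonal. For a set of density $d$ whose mean deviates by $z$, the centered indicator has squared norm at most $d$ and inner product $dz$ with $y$. Bessel's inequality gives $\sum dz^2\le1$.

### 5.2 An Algorithm for the Old Requirement

**LEMMA 4 (GUARDS).** *If (6) holds and $M$ is large enough, then $Q_{r+1}(\bar\rho)=O(\log m)$.*

*Proof.* Fix a small constant $\eta$ and take $M>(r+1)N_0$. To *inspect* a block, label $O(\log m)$ uniformly random items from it. With failure probability $O(1/m)$, this estimates to within $\eta$ the mean label of the block and of every cell and nonempty piece inside it.

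Visit the root, and inspect its block and $Z$. After inspecting $C_u$, visit a child $u'$ if the estimate for some piece in $X_{u'}$ differs from the estimate for $C_u$ by more than $3\eta$. Inspect the blocks of the visited internal children in the next batch. This takes $r$ batches.

*Flag* a classifier if it has a piece in $Z$, or in $X_u$ for a visited $u$, whose estimate differs from that of the cell by more than $3\eta$. The *candidates* are the flagged classifiers and the classifiers at visited nodes.

When the estimates are accurate, the independence properties allow at most $N_0$ visited children per node and at most $N_0$ flags per cell. We abort if these limits are exceeded. So there are $O(1)$ inspections and $O(1)$ candidates.

In the last batch, estimate each candidate's precision to within $\eta$. Among those whose estimate is at least $\theta-\bar\gamma+\eta$, return one of largest estimated reach. Return $\bot$ if there is none.

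The output has precision at least $\theta-\bar\gamma$. If $R^*>0$, then $R^*=\Theta(s)$. For small $\eta$, it therefore suffices to find a candidate with precision at least $a-O(\eta)$ and reach at least $(1-\epsilon)R^*-O(\eta s)$.

Let $i$ be a good classifier of reach $R^*$, with path $u_0,\dots,u_t$. We may assume that $i$ is not a candidate. Let $u_j$, with $j<t$, be the last visited node on its path, and let $z_l$ be the mean label of its piece $l$. For $l\le j$, the value $z_l$ is within $5\eta$ of the mean of its cell, because $i$ is not flagged. The value $z_{j+1}$ is within $5\eta$ of the mean of $C_{u_j}$, because $u_{j+1}$ is not visited.

Since $M>(r+1)N_0$, some guard at $u_j$ has all its piece means within $\eta$ of their cell means. This guard is a candidate, and its precision is at least $\sum_lW^j_lz_l-6\eta-o(1)$. By (6),

$$\mu_j\sum_lW^j_lz_l\ \ge\ \alpha+a\mu_j-\sum_lW^t_l(1-z_l)\ \ge\ a\mu_j+p_i-\theta-o(1).$$

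Condition (6) also gives $\alpha+a\mu_j\le1$, that is, $1/\mu_j\ge a/\theta$. So the guard has precision at least $ap_i/\theta-O(\eta)\ge a-O(\eta)$. Its reach is at least

$$g\sigma_ts\cdot ap_i/\theta-O(\eta s)\ge(1-\epsilon)R^*-O(\eta s).\qquad\square$$

### 5.3 Hard Labelings for the New Requirement

Call a classifier *deficient* if its precision is below $a'$ or its reach is below $hs$. By the definitions of $v^*$ and $b$, each of the following is deficient:

- a classifier of size at most $s$ with precision below $v^*$;
- a classifier of size at most $gs$ with precision below $b$.

If some leaf classifier is good for $\rho'$, then no deficient classifier is valid for $\rho'$, and neither is $\bot$.

*Proof of Theorem 1(ii).* Choose $v\in(0,v^*)$ with $F(v)<v$. In particular $v>q-\alpha'$. Take $r=1$, $\sigma_0=g$ and leaf weights $W^1=(\alpha',v)$. There are two cases for the guards.

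If $\alpha'>q(1-b)$, take

$$\mu_0=q,\qquad\mu_0W^0=\big(\min(\alpha',q),\ \max(0,q-\alpha')\big).$$

If $\alpha'\le q(1-b)$, then $v>qb$. Having $\tau=1$ would give $F(v)\ge v$, so $\tau=a/b$ and $F(v)=(a/b)v+\alpha-\alpha'<v$. Take

$$\mu_0=\frac{\alpha'+v-\alpha}{a}>\frac vb>q,\qquad\mu_0W^0=(\alpha',v).$$

In both cases (6) holds and $W^0_1<b$. Lemma 4 gives the upper bound for the old requirement.

Let $y_0$ be positive exactly on the root's block. Guards have precision below $b$ and leaf classifiers have precision below $v^*$, so all classifiers are deficient. Obtain $y_\ell$ by also making the private items of leaf $\ell$ positive. That classifier becomes good, and it is the only valid answer.

Fix the coins of an algorithm with budget $T$. Its run on $y_0$ touches the private items of at most $T$ leaves, and for every other $\ell$ the run on $y_\ell$ is the same. So it succeeds on at most $T+1$ of the labelings $y_\ell$. Averaging over the coins gives $T\ge2K/3-1=\Omega(m)$. □

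*Proof of Theorem 2(iii).* Here $h\le a'=v^*\le b$. Let $F_0$ be defined by (1) with $b$ replaced, also in $\tau$, by a slightly smaller $b_0$. Put $v_t=F_0^t(0)$. By continuity we may assume that $F_0(a')>a'$ and $v_r<\min(a',b_0)$.

An iterate that reaches $a'$ never falls below it, and $F_0(v)>v$ for $v\le a'$. So all increments $d_t=v_t-v_{t-1}$, for $1\le t\le r$, are positive. Since $F_0(a')>a'>F_0(0)$, we have $qb_0<a'$. Hence $v_1=F_0(qb_0)>qb_0$.

Take leaf weights $W^r=(\alpha',d_1,\dots,d_r)$. At the root take $\mu_0=q$ and $W^0=(\alpha',d_1)/q$. For $1\le j<r$, let $\mu_j=q$ if $b_0\le a$, and let $\mu_j=v_j/b_0$ otherwise. Set

$$W^j=\left(\frac{\alpha'}{\mu_j},\ \frac{b_0d_1}{v_j},\ \dots,\ \frac{b_0d_j}{v_j},\ \frac{d_{j+1}}{\mu_j}\right).$$

We check (6). At the root, $\mu_0W^0$ sums to $q=\alpha+aq$. For $j\ge1$, the vector $\mu_jW^j$ sums to $\alpha'+\mu_jb_0+d_{j+1}$. This is $q$ if $b_0\le a$ and $\alpha+av_j/b_0$ otherwise, so it equals $\alpha+a\mu_j$ in both cases.

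Moreover $q\le\mu_j\le v_j/b_0\le1$ for $j\ge1$. Thus at every depth $j<r$, each entry of $\mu_jW^j$ is at most the corresponding leaf weight, and each entry of $W^j$ is at least that weight. Taking $\sigma_j=g\max(1,g)^{r-1-j}$ completes (6), and Lemma 4 applies.

Choose $D$ with $b_0+2/D<b$. Draw two independent uniform paths from the root, ending at leaves $\ell_1$ and $\ell_2$. Let $y^{(t)}$ be positive exactly on the sets $X_u$ for path nodes $u$ of depths $1,\dots,t$.

Under $y^{(r)}$, a leaf classifier has precision at most $v_r<a'$. At most a fraction $2/D$ of a guard's last piece is positive, so its precision is at most $b_0+2/D+o(1)<b$. If $b=a'$, the guard is deficient. Otherwise $h/g=b>a'\ge h$, so $g<1$, the guard has size at most $gs$, and it is again deficient.

For $k=1,2$, obtain $y_k$ from $y^{(r)}$ by making the private items of $\ell_k$ positive. The only valid answer for $y_k$ is $\ell_k$.

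Consider an algorithm with $r$ batches and budget $T$. Simulate it by answering batch $t$ according to $y^{(t)}$, and cut it off at $T$ labels. The items in batch $t$ then depend only on the coins and the first $t-1$ steps of the paths.

Call batch $t$ *lucky* if it meets a block or private set in the subtree of the depth-$t$ node of either path. Sibling subtrees own disjoint items, so some batch is lucky with probability at most $2T/K$. Outside those subtrees, $y_1$ and $y_2$ agree with $y^{(t)}$. If no batch is lucky, the simulation is therefore the true run on both $y_1$ and $y_2$.

Both true runs succeed with probability at least $1/3$. Their outputs must then differ unless $\ell_1=\ell_2$. Hence $(2T+1)/K\ge1/3$, and $T=\Omega(m^{1/r})$. □

### 5.4 Results & Discussion

We say that $\rho$ *transfers* to $\rho'$ when the bound of Theorem 1(i) holds for all regular families.

**COROLLARY 1 (TWO INVARIANTS).** *Let $\epsilon\le\gamma/\theta$ and $\epsilon'\ge\gamma'/\theta'$. If $\gamma'>\gamma$ and $\gamma'/(1-\theta')>\gamma/(1-\theta)$, then $\rho$ transfers to $\rho'$. If either inequality is strictly reversed, the exponential gap of Theorem 1(ii) occurs.*

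*Proof.* The hypotheses give $g\ge1$ and $h\le a'$, so $v^*=b=a'$. Put $q'=\alpha'/(1-a')$. Then (1) gives

$$F(a')-a'=q-\alpha'+(1-q)\min(a',a)-a'=\min\{(1-a')(q-q'),\ \gamma'-\gamma\}.\tag{7}$$

Finally, $q-q'$ has the sign of $\gamma'/\alpha'-\gamma/\alpha$. □

The experiments of [3] use $\rho=(0.9,0.1,0.1)$. For this requirement, with $\epsilon'\ge\gamma'/\theta'$, the critical slack is as follows.

| New threshold $\theta'$ | 0.99 | 0.95 | 0.8 | 0.7 | 0.6 | at most 0.5 |
|---|---|---|---|---|---|---|
| Critical slack $\gamma'$ | 0.1 | 0.1 | 0.2 | 0.3 | 0.4 | none suffices |

**COROLLARY 2 (RAISING THE THRESHOLD).** *If $\theta'\ge\theta$, $\gamma'>\gamma$, $\epsilon'>\epsilon$ and $\epsilon'\ge\gamma'/\theta'$, then $\rho$ transfers to $\rho'$.*

*Proof.* Here $v^*=a'$. If $b=a'$, use (7). Otherwise $b=h/g<a\theta'/\theta$. If $b<a$, then $F(a')-a'\ge q(1-b)-\alpha'>0$. If $b\ge a$, then

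$$F(a')\ge(a/b)a'+\theta'-\theta>a'\theta/\theta'+\theta'-\theta\ge a'.\qquad\square$$

The last hypothesis cannot be dropped. For $\rho=(0.5,0.1,0.01)$ and $\rho'=(0.9,0.11,0.02)$, we have $v^*=0.882$ and $F(v^*)<0.85$. With a very small reach slack, a higher threshold can be exponentially more expensive.

**Batches.** In the setting of Corollary 1, take $\theta'=\theta$ and $a'<a$. Then $F^r(0)=qa'+rq(a-a')$, so Theorem 2 places the transition at

$$a'=(\theta-\gamma)\,\frac{r(1-\theta)}{r(1-\theta)+\gamma}.$$

For the requirement used in [3], this is $0.8\,r/(r+1)$. Any lower precision floor can be guaranteed in $r$ batches at nearly the fully adaptive price. Any higher floor can cost a factor $m^{1/r}$ more, up to logarithms.

**Small sets.** Theorem 1(i) fails without a lower bound on the sizes. Take $P_i=\{x_0,x_i\}$, $\rho=(0.55,0.1,0.5)$ and $\rho'=(0.9,0.2,0.6)$, so that $F(v^*)>v^*$. Under $\rho$ one label suffices: return any pair if $x_0$ is positive, and $\bot$ otherwise. Under $\rho'$, if $x_0$ and exactly one other item are positive, that item must be found. This takes $\Omega(m)$ labels.

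## 6. RELATED WORK

Active maximization of recall under a precision constraint was studied for record matching by Arasu *et al.* [2]. The model, the two slacks and the sharing of labels that we use come from Bennett *et al.* [3]. The closest later work is by Jain and Jamieson [9], who give an elimination algorithm with instance-dependent bounds for maximizing true positives under a false-discovery constraint. Camilleri *et al.* [5] treat such constraints through linear bandits, and Kang *et al.* [11] select records by thresholding a proxy score. These works analyze algorithms for a given requirement. We know of no earlier result that relates the optimal costs of two different thresholds on an arbitrary family. Jiang [10] studies dependence on a confidence threshold in a different model, learning with abstention.

The standard way to reduce one threshold to another is to add label noise, in the spirit of Blackwell's comparison of experiments [4]. Independent noise acts on expected precision by an affine map of $[0,1]$ into itself. Such a map can send $\theta'$ to at least $\theta$, and $a'$ to at most $a$, only if $\gamma'/\theta'\ge\gamma/\theta$. Moving from $(\theta,\gamma)=(0.5,0.1)$ to $\theta'=0.9$ in this way needs $\gamma'\ge0.18$, whereas Corollary 1 needs only $\gamma'>0.1$. Lemma 3 uses the same maps, but only to decide where to look. The final selection rests on the true labels.

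Limited adaptivity has been studied for best-arm identification [1] and property testing [6]. Maiti *et al.* [12] show that adaptivity can give a polynomial minimax gain in linear bandits. Theorem 2 concerns a different model, and identifies for each number of batches the slack at which the gain disappears.

Several of our techniques are borrowed. Bounding query cost through certificates goes back to exact learning [7]. Collecting the frequently queried items of a simulated algorithm is familiar from black-box cryptography [8]. The tree in Section 5 is a form of pointer chasing [13].

## 7. CONCLUSION

We determined when the label cost of one precision requirement controls that of another on every regular family of classifiers. The answer is the sign of $F(v^*)-v^*$, and the worst-case overhead jumps from logarithmic factors to nearly linear in $m$ as the sign changes. When $\epsilon'\ge\gamma'/\theta'$, the iterates of $F$ also give the exact number of batches needed.

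Our results are asymptotic and worst-case over labelings, and their constants grow near the boundary. We have not settled the cases of equality, whether the factor $\Lambda$ is needed, or the exact number of batches when $\epsilon'<\gamma'/\theta'$.
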